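# Beyond One-Point Concavity: Exponential Complexity of Nonconvex-Quasiconcave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGDA+ and its successors solve nonconvex-nonconcave minimax problems in polynomially many steps when the inner problem is one-point concave or satisfies the PL condition. We show that this does not extend to unimodal inner problems. For smooth objectives that are quasiconcave in the dual variable, every randomized method needs $\exp(\Omega(\epsilon^{-1/10}))$ sequential queries to find an $\epsilon$-stationary point, in dimension polynomial in $1/\epsilon$. With heterogeneous clients the same bound holds for communication rounds, whatever the number of local steps. For pseudoconcave inner problems, $\tilde O(\epsilon^{-6})$ exact queries suffice, but any positive amount of gradient noise restores the exponential bound. We also give a method that solves every smooth nonconvex-quasiconcave problem in $\exp(\tilde O(\epsilon^{-2}))$ rounds, independently of the dimension. The dimension-free complexity of the class is therefore $\exp(\epsilon^{-\Theta(1)})$.

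## 1 Introduction

Consider the problem

$$\min_{x\in X}\max_{y\in Y}\Big\{F(x,y):=\frac1n\sum_{i=1}^n f_i(x,y)\Big\},\tag{1}$$

in which client $i$ has stochastic access to $f_i=\mathbb E_{\xi\sim\mathcal D_i}[\ell(\cdot,\cdot;\xi)]$. In adversarial training and GANs, $F$ is neither convex in $x$ nor concave in $y$. At that level of generality even stationary points are hard to find [3, 6], so the theory looks for conditions under which the inner maximization is benign.

Deng and Mahdavi [7] proved polynomial rates for Local SGDA+ under two such conditions. One is the PL condition. The other is one-point concavity:

$$\langle\nabla_yF(x,y),\,y^*(x)-y\rangle\ \ge\ \Phi(x)-F(x,y),\tag{2}$$

where $\Phi(x)=\max_yF(x,y)$ and $y^*(x)$ is a maximizer. The rates were later improved [18, 19, 20].

Inequality (2) says that the gradient points toward the maximizer, and also that it is large wherever $y$ is far from optimal. A saturating loss, such as a sigmoid applied to a concave score, keeps the first property and loses the second. This looks harmless when the goal is a stationary point, since a small gradient is what we are searching for. Moreover, Sion's theorem [21] still gives a saddle point for every proximal subproblem. This suggests the following question.

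***Is a unimodal inner problem enough to make nonconvex minimax optimization tractable?***

The answer is no. We prove three results, summarized in Table 1.

- **Quasiconcave problems are exponentially hard.** This holds even if $F(x,\cdot)$ is a nondecreasing function of a strongly concave function. Additional clients do not help, and with heterogeneous data local steps do not help either.
- **For pseudoconcave problems, noise decides tractability.** They have polynomial complexity with exact gradients and exponential complexity with stochastic gradients of any positive variance bound.
- **Quasiconcavity still removes the dependence on the dimension.** A method that keeps a stack of primal snapshots, and backtracks through them, has complexity depending only on $\epsilon$ and the noise level.

| Inner problem | Setting | Result | Complexity |
|---|---|---|---|
| One-point concave | stochastic, $x$ unconstrained | [20] | $S=O(\epsilon^{-4})$, $T=O(\epsilon^{-8}/n)$ |
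| Pseudoconcave | exact | Theorem 5.1 | $T=\tilde O(\epsilon^{-6})$ |
| Pseudoconcave | stochastic, homogeneous | Theorem 5.2 | $T\ge\exp(\Omega(\epsilon^{-1/10}))$ |
| Quasiconcave | exact, homogeneous | Theorem 4.1 | $T\ge\exp(\Omega(\epsilon^{-1/10}))$ |
| Quasiconcave | exact, heterogeneous | Theorem 4.2 | $S\ge\exp(\Omega(\epsilon^{-1/10}))$ |
| Quasiconcave | stochastic, heterogeneous | Theorem 6.1 | $S,T\le\exp(\tilde O(\epsilon^{-2}))$ |

*Table 1: $S$ counts communication rounds and $T$ counts queries per client. The objective is nonconvex in $x$ throughout.*

## 2 Prior Art

**Tractable nonconvex minimax problems.** Polynomial rates are known when the inner problem is concave [11, 24], PL [15], or one-point concave [7, 18, 19, 20]. Matching polynomial lower bounds were recently proved for the concave case [17, 23] and the deterministic PL case [16]. In each of these classes, the dual gradient controls the dual suboptimality.

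**General nonconvex-nonconcave problems.** Daskalakis, Skoulakis and Zampetakis [6] proved hardness under coupled constraints, building on lower bounds for Brouwer fixed points [10]. Bernasconi et al. [3] proved an exponential query bound on product domains. Their result is the closest to ours, and it places no restriction on the shape of the inner problem. The STON'R method [5] converges for general objectives under regularity conditions, without a dimension-free rate. To our knowledge, neither a superpolynomial lower bound nor a dimension-free upper bound was known for stationary points of nonconvex-quasiconcave games.

**Quasiconvex minimization and lower bound tools.** Normalized gradient steps for quasiconvex functions are due to Nesterov [13]; see also [8]. We use them in Theorem 5.1. Our lower bounds use hidden random directions [12], chain functions in the style of Carmon et al. [4], the odd–even split of Arjevani and Shamir [2], and a rarely informative oracle as in [1]. The new ingredient is an exponentially long chain that fits inside a bounded function with a unimodal inner problem.

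## 3 Local Methods and Stationarity

Throughout, $X$ and $Y$ are Euclidean unit balls. The constants below are normalized by rescaling $F$.

**Assumption 1 (Smoothness).** On $X\times Y$, $\|\nabla F\|\le1$ and $\nabla F$ is $1$-Lipschitz.

**Assumption 2 (Bounded Variance).** The stochastic gradients of every client are unbiased, with $\mathbb E\|\nabla\ell(x,y;\xi)-\nabla f_i(x,y)\|^2\le\sigma^2$.

**Definition 1 (Local Method).** A local method runs for $S$ rounds. In each round, every client makes $\tau$ adaptive queries in $X\times Y$. A query by client $i$ returns $\ell$ and $\nabla\ell$ for a fresh sample from $\mathcal D_i$. After each round the clients share everything they have seen, and after the last round the method outputs a point of $X\times Y$. We write $T=S\tau$. The oracle is *exact* if it returns $f_i$ and $\nabla f_i$.

This is the intermittent communication model [22]. Computation, message size and randomization are unrestricted.

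**Definition 2 (Stationary Point [15]).** A pair $(x,y)$ is $\epsilon$-stationary if $\mathrm{Gap}_F(x,y)\le\epsilon$, where

$$\mathrm{Gap}_F(x,y)=\max\Big\{\max_{x'\in X}\langle\nabla_xF(x,y),x-x'\rangle,\ \max_{y'\in Y}\langle\nabla_yF(x,y),y'-y\rangle\Big\}.$$

Such points always exist, and either condition alone can be met with $O(\epsilon^{-2})$ exact gradients.

Deng and Mahdavi use the gradient of a Moreau envelope of $\Phi$ instead. For quasiconcave problems that criterion is unattainable for a simple reason. Take $F\propto(1+\langle v,x\rangle)(\langle w,y\rangle-\frac12)_+^2$ with random unit vectors $v,w$. In high dimension every query returns zero with high probability, while $\Phi$ is stationary only at $-v$. Definition 2 is immune to such examples, because any point where $F$ is flat counts as a solution.

## 4 Nonconvex-Quasiconcave Case

**Assumption 3 (Quasiconcavity).** For every $x$, all superlevel sets of $F(x,\cdot)$ are convex.

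We say that $F$ has *link form* if $F(x,y)=h(x,m(x,y))$, where $m(x,\cdot)$ is $1$-strongly concave and $h(x,\cdot)$ is nondecreasing. This implies Assumption 3.

**Main techniques.** Lower bounds for nonconvex minimization hide a sequence of directions that must be found in order. Each discovery lowers the objective, so a bounded objective allows only polynomially many. In a game, the maximizing player can restore the height that was spent. Under link form, however, the landscapes $h(\cdot,m)$ must increase pointwise with $m$. We therefore need an exponentially long increasing sequence of landscapes within a polynomial range.

We obtain it from a depth-first traversal of a binary tree of depth $K$. Each landscape pulls $x$ along one path from the root. At any given $x$, only $O(K)$ of the increments between consecutive landscapes are nonzero. They fit as $O(K)$ terraces of a unimodal function of $y$, and the flat part of each terrace hides the terraces above it. A terrace tilts once $x$ completes its current path, so one of the two players can always improve.

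In the lower bounds, $c,C,\epsilon_0>0$ are absolute constants, $\epsilon\le\epsilon_0$, both variables have dimension $d$, and

$$\mathsf N(\epsilon)=2^{c\,\epsilon^{-1/10}}.$$

### 4.1 Lower bound in homogeneous setting

**Theorem 4.1.** *Let $d\ge C\epsilon^{-2/5}\log(2n)$. For every local method with $T\le\mathsf N(\epsilon)$, there is an objective $F=f_1=\dots=f_n$ of link form, satisfying Assumption 1, on which the method with an exact oracle fails to output an $\epsilon$-stationary point with probability at least $7/8$.*

The proof is in Appendix A. With $n=1$, the theorem excludes every query bound polynomial in $d$ and $1/\epsilon$. The number of clients enters only through the dimension, so parallelism does not shorten the computation, even with synchronization after every query.

### 4.2 Lower bound in heterogeneous setting

**Theorem 4.2.** *Let $n\ge2$, $\tau\ge1$ and $d\ge C\epsilon^{-2/5}\log(2n\tau)$. For every local method with $S\le\mathsf N(\epsilon)$, there are $f_1,\dots,f_n$ on which the method with an exact oracle fails to output an $\epsilon$-stationary point of $F$ with probability at least $7/8$. Each $f_i$, and their average $F$, has link form and satisfies Assumption 1.*

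The proof is in Appendix A. Here exponentially many rounds are needed even if every client makes exponentially many queries per round.

## 5 Nonconvex-Pseudoconcave Case

The instances of Section 4 have flat regions. The next assumption excludes them.

**Assumption 4 (Pseudoconcavity).** If $F(x,y')>F(x,y)$, then $\langle\nabla_yF(x,y),y'-y\rangle>0$.

This implies Assumption 3. Indeed, if $F(x,\cdot)$ fell below both endpoint values on a segment, its minimizer on that segment would violate the condition. Let

$$\Phi_{1/2}(u)=\min_{x\in X}\{\Phi(x)+\|x-u\|^2\}$$

be the Moreau envelope used in [7].

**Theorem 5.1.** *Let $\epsilon\le1/2$. Under Assumptions 1 and 4, a deterministic method using $O(\epsilon^{-6}\log(1/\epsilon))$ exact evaluations of $(F,\nabla F)$ finds an $\epsilon$-stationary point, together with a point $u$ such that $\|\nabla\Phi_{1/2}(u)\|\le\epsilon$.*

The proof is in Appendix B. The method uses the directions of arbitrarily small gradients, and the next theorem shows that this is unavoidable.

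**Theorem 5.2.** *Let $\sigma>0$ and $d\ge C\epsilon^{-2/5}\log(2n)$. For every local method with $T\le\mathsf N(\epsilon)$, there is a homogeneous instance satisfying Assumptions 1, 2 and 4 on which the method fails to output an $\epsilon$-stationary point with probability at least $3/4$. In this instance $y^*(x)$ is unique, and for all $x,y$,*

$$\langle\nabla_yF(x,y),y^*(x)-y\rangle\ge\gamma\Big(\Phi(x)-F(x,y)+\tfrac12\|y-y^*(x)\|^2\Big),\qquad\gamma=\epsilon\min\Big\{\sigma^2,\frac1{8nT}\Big\}.\tag{3}$$

The proof is in Appendix A. Inequality (3) is strong quasar-concavity [9]. It implies (2) with the right side multiplied by $\gamma$. For $\sigma=1$, a method that solves all instances satisfying (3) with a given $\gamma$ must therefore use

$$nT\ge\min\{\mathsf N(\epsilon),\ \epsilon/(8\gamma)\}$$

samples. So the quantitative content of one-point concavity is essential to stochastic guarantees. Strong concavity behaves differently: its modulus can vanish and the complexity remains polynomial [11].

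## 6 Backtracking GDA

We now give a method for the whole quasiconcave class. For a snapshot $u\in X$, define

$$g_u(x,y)=F(x,y)+\|x-u\|^2,\qquad p_u(y)=\arg\min_{x\in X}g_u(x,y),\qquad D_u(y)=\min_{x\in X}g_u(x,y).$$

These functions also underlie Smoothed GDA [24].

**A stack of snapshots.** The method ascends $D_u$ until it stalls, then moves the snapshot to $p_u(y)$. If the ascent stalled on a terrace, the ascent at the next snapshot may undo the progress. In that case the method returns to the previous snapshot and searches the segment between the old and new dual points. By Sion's theorem, this segment contains a point above the terrace.

> **Algorithm 1: Backtracking GDA**
>
> Set $\theta=\epsilon^2/256$, $\eta=\theta^2/250$, $k=1$, $u_1=0$, $y=0$. Repeat:
>
> 1. **Ascend.** Without decreasing $D_{u_k}$, move $y$ to a point with $\max_{y'\in Y}\langle\nabla D_{u_k}(y),y'-y\rangle\le\epsilon/2$.
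> 2. **Descend.** Compute $x\in X$ within $\eta$ of $p_{u_k}(y)$, and $V$ within $\eta$ of $D_{u_k}(y)$. If $\|x-u_k\|\le\epsilon/8$, return $(x,y)$.
> 3. **Push.** If $k=1$ or $V\le V_{k-1}-\theta$, set $y_k=y$, $V_k=V$, $u_{k+1}=x$, and increase $k$ by one.
> 4. **Pop.** Otherwise decrease $k$ by one. Replace $y$ by a point that maximizes $D_{u_k}$ on the segment $[y_k,y]$ to within $\eta$.

### 6.1 Convergence of Backtracking GDA

**Theorem 6.1.** *Let $\epsilon\le1/2$. Under Assumptions 1–3, with arbitrary heterogeneity and in any dimension, Algorithm 1 can be run as a local method that outputs an $\epsilon$-stationary point with probability at least $7/8$, using*

$$S=\exp\big(O(\epsilon^{-2}\log(1/\epsilon))\big),\qquad T=(1+\sigma^2/n)\exp\big(O(\epsilon^{-2}\log(1/\epsilon))\big).$$

The proof is in Appendix B. Only the average $F$ needs to be quasiconcave, and only gradients are queried. By Theorems 4.1 and 4.2, an exponential dependence on a power of $1/\epsilon$ cannot be avoided.

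## 7 Conclusions and Path Forward

A unimodal inner problem makes the complexity of nonconvex minimax optimization independent of the dimension, but leaves it at $\exp(\epsilon^{-\Theta(1)})$. Polynomial guarantees for stochastic local methods need further structure, such as the quantitative bound (2).

Our exponents $1/10$ and $2$ do not match, and we have not optimized either. The lower bounds concern oracle access, so the complexity of explicitly given instances remains open. It is also open whether Theorem 6.1 extends to superlevel sets that are only star-shaped.

# Appendix

## A Proof of the Lower Bounds

### A.1 Overview and construction

The three lower bounds use one family of functions, built from hidden vectors $v_1,\dots,v_N$. Lemma A.2 shows that the family is smooth and has link form. Lemma A.3 shows that every stationary point is correlated with $v_N$. Lemma A.4 shows that the vectors are revealed one at a time.

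**The tree.** Let $K\ge2$ and $N=2^{K+1}-2$. Number the nodes of the complete binary tree of depth $K$ as $0,\dots,N$ in preorder. The subtree of a node $a$ is then an interval $[a,e(a)]$. An internal node $p$ has children $p'=p+1$ and $p''=e(p')+1$, with $e(p'')=e(p)$. The parent of $a\ge1$ is $\pi(a)$.

**Parameters.** Set

$$\Lambda=513K,\qquad H=14\Lambda+3,\qquad R_x=16\sqrt K,\qquad R_y=4H\sqrt\Lambda,\qquad A=R_x+4.$$

**Scalar functions.** Let $\psi(u)=3u^2-2u^3$ on $[0,1]$, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Put

$$\chi(u)=-\int_u^\infty(1-\psi(w))\,dw,\qquad\varphi(u)=A+\chi(u-3).$$

All three are nondecreasing and have bounded, Lipschitz derivatives. We have $\chi'=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. Also $0\le\varphi\le A$ on $[-R_x,\infty)$.

**A smooth minimum.** Following [14], for $z\in\mathbb R^N$ let

$$\operatorname{smin}(z)=\min_\lambda\big\{\langle\lambda,z\rangle+\tfrac12\|\lambda\|^2\big\},$$

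where $\lambda$ ranges over the probability simplex. This function is concave, and

$$\min_az_a\le\operatorname{smin}(z)\le\min_az_a+\tfrac12.$$

Its gradient is the minimizer $\lambda$, which is the projection of $-z$ onto the simplex and is therefore $1$-Lipschitz in $z$. The minimizer has the form $\lambda_a=(\nu-z_a)_+$ with $\nu\le\min_bz_b+1$. Hence coordinates that exceed the minimum by at least $1$ can be deleted without changing the value.

**The instance.** Given $v_1,\dots,v_N\in\mathbb R^d$, put $s_0=3$ and, for $a\ge1$,

$$s_a=R_x\langle v_a,x\rangle,\qquad t_a=R_y\langle v_a,y\rangle.$$

Let $\alpha_a=\psi(s_a-1)$ for every node. For $1\le j\le N+1$ and $1\le a\le N$, define

$$r_j=7\sum_{b\ge1:\ e(b)<j}\alpha_{\pi(b)},\qquad z_a=\alpha_{\pi(a)}\big(r_{e(a)}+t_{e(a)}\big)+(1-\alpha_{\pi(a)})H,$$

$$m=\operatorname{smin}(z)-\tfrac12\|y\|^2,\qquad\rho_a=\psi\big(m-r_{e(a)}-2\big).$$

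Informally, $m$ is the altitude reached by the dual player, and $\rho_a=1$ marks the subtree of $a$ as finished. For weights $\kappa\in[0,1]^N$, define

$$W(s,\rho)=-\sum_{p\text{ internal}}\psi(s_p-2)\Big[(1-\rho_{p'})\big(A+\kappa_{p'}\varphi(s_{p'})\big)+(\rho_{p'}-\rho_{p''})\,\kappa_{p''}\varphi(s_{p''})\Big],$$

$$U=\sum_{b=1}^N\alpha_b\,\chi(m-r_{b+1}+4).$$

The function $W$ contains the landscapes and $U$ provides the tilt. Finally, for $q\in[0,1]$ and a number $\delta\in(0,1)$ fixed below, let

$$f_{\kappa,q}=W(s,\rho)+\delta U+qm.$$

This is affine in $(\kappa,q)$.

Call a node $a\ge1$ *armed* at $x$ if $s_{\pi(a)}\ge2$. Both $W$ and $\nabla_sW$ depend on $\rho_a$ only for armed $a$. The sequence $(r_j)$ is nondecreasing, and every armed $a$ satisfies

$$r_{e(a)+1}\ge r_{e(a)}+7,\qquad m\le r_{e(a)}+t_{e(a)}+\tfrac12.\tag{4}$$

The right child of the root is always armed, so (4) always holds with $e(a)=N$.

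### A.2 Proof of technical lemmas

In this subsection the $v_a$ are unit vectors with

$$|\langle v_a,v_b\rangle|\le\frac1{4\Lambda}\qquad(a\ne b).\tag{5}$$

**Lemma A.1.** *For every nonempty $J\subseteq\{1,\dots,N\}$ with $|J|\le2\Lambda$, there is a vector $w_J$ with $\|w_J\|\le1$ and $\langle v_a,w_J\rangle\ge1/\sqrt{8|J|}$ for all $a\in J$. At every $x\in X$, at most $\Lambda$ nodes have $s_a\ge1$. Consequently $0\le r_j\le14\Lambda$.*

*Proof.* Take $w_J=\sum_{a\in J}v_a/\sqrt{2|J|}$. By (5), $\langle v_a,\sum_{b\in J}v_b\rangle\in[\frac12,\frac32]$ for each $a\in J$. This gives both properties of $w_J$.

Suppose a set $J$ of $\Lambda$ non-root nodes had $s_a\ge1$. Then $\langle w_J,x\rangle\ge\sqrt{\Lambda/2}/R_x>1$, which is impossible. Counting the root, at most $\Lambda$ nodes have $s_a\ge1$. They have at most $2\Lambda$ children, which bounds $r_j$. ∎

**Lemma A.2.** *Every $f_{\kappa,q}$ has link form with inner function $m$. The derivative of the link is*

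$$\omega=\sum_{a\ge1}\omega_a+\delta\sum_{b\ge1}\alpha_b\,\chi'(m-r_{b+1}+4)+q,\qquad\omega_a:=\frac{\partial W}{\partial\rho_a}\,\psi'(m-r_{e(a)}-2)\ge0.\tag{6}$$

*There are absolute constants $C_1,C_2\ge1$ for which $M=C_1K^3$ and $Z=C_2K^7\ge M$ satisfy the following on $X\times Y$:*

1. *The gradients of $m$, $r_j$ and $U$ have norm at most $M$.*
2. *The function $f_{\kappa,q}/Z$ satisfies Assumption 1, and $q\le\omega\le Z$.*

*Proof.* Each $z_a$ is affine in $y$, so $m$ is $1$-strongly concave in $y$. The function $f_{\kappa,q}$ depends on $y$ only through $m$. Since $0\le\kappa_a\varphi\le A$,

$$\frac{\partial W}{\partial\rho_{p'}}=\psi(s_p-2)\big[A+\kappa_{p'}\varphi(s_{p'})-\kappa_{p''}\varphi(s_{p''})\big]\ge0,\qquad\frac{\partial W}{\partial\rho_{p''}}=\psi(s_p-2)\,\kappa_{p''}\varphi(s_{p''})\ge0.$$

This proves (6) and the link form.

Fix a point of $X\times Y$. By Lemma A.1, all but $O(K)$ nodes have $s_a<1$ throughout a neighborhood of it. On that neighborhood, the sums defining $r_j$, $W$ and $U$ have $O(K)$ nonzero terms, and only $O(K)$ coordinates of $z$ are nonconstant. The product and chain rules give the following bounds up to absolute constants, with derivatives taken in $(x,y)$.

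| Function | Absolute value | Gradient norm | Lipschitz constant of gradient |
|---|---|---|---|
| $\alpha_a$, $\psi(s_a-2)$ | $1$ | $K^{1/2}$ | $K$ |
| $\varphi(s_a)$ | $K^{1/2}$ | $K^{1/2}$ | $K$ |
| $r_j$, $t_a$ | $K^{3/2}$ | $K^{3/2}$ | $K^2$ |
| $z_a$ | $K^{3/2}$ | $K^2$ | $K^{5/2}$ |
| $m$, $\chi(m-r_j+4)$ | $K^{3/2}$ | $K^2$ | $K^5$ |
| $\rho_a$ | $1$ | $K^2$ | $K^5$ |
| $U$ | $K^{5/2}$ | $K^3$ | $K^6$ |
| $W$ | $K^{3/2}$ | $K^{7/2}$ | $K^{13/2}$ |

For the row of $m$, write the gradient of $\operatorname{smin}(z)$ as $\sum_a\lambda_a\nabla z_a$. The variation of $\lambda$ contributes at most $\sum_a\sup\|\nabla z_a\|^2=O(K^5)$ to its Lipschitz constant. The variation of the $\nabla z_a$ contributes $O(K^{5/2})$.

The domain is convex, so these uniform local bounds hold globally. Finally, (6) has $O(K)$ nonzero terms, each of size $O(\sqrt K)$. ∎

From now on we fix $\delta=1/(36M)$.

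**Lemma A.3.** *Suppose $\kappa_a\ge1/3$ for all $a$. If $|t_N|<1$ at $(x,y)\in X\times Y$, then $\mathrm{Gap}_{f_{\kappa,q}}(x,y)\ge\delta$.*

*Proof.* Write $f=f_{\kappa,q}$. By (4) and Lemma A.1,

$$m<r_N+\tfrac32\le H-\tfrac32.\tag{7}$$

*Case 1: $\omega\ge\delta$.* Let $J=\{e(a):\alpha_{\pi(a)}>0\}$, so that $1\le|J|\le2\Lambda$, and put $y'=w_J$. At $(x,y')$ we have $t_b\ge R_y/(4\sqrt\Lambda)=H$ for all $b\in J$. Hence every $z_a\ge H$, and $m(x,y')\ge H-\frac12$. Concavity of $m$ and (7) give

$$\langle\nabla_yf(x,y),y'-y\rangle\ge\omega\,\big(m(x,y')-m(x,y)\big)\ge\delta.$$

*Case 2: $\omega<\delta$.* Let $j\in\{1,\dots,N\}$ be the smallest index with $m\le r_{j+1}-4$. It exists by (7), since $r_{N+1}\ge r_N+7$. For $b\ge j$ we have $\chi'(m-r_{b+1}+4)=1$, so (6) forces $\alpha_b<1$. Therefore

$$s_b<2\qquad\text{for all }b\ge j.\tag{8}$$

Put $\vartheta=\psi(m-r_j-2)$, and let $a$ be armed.

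- If $e(a)<j$, minimality of $j$ and (4) give $m>r_{e(a)}+3$, so $\rho_a=1$.
- If $e(a)=j$, then $\rho_a=\vartheta$.
- If $e(a)>j$, then $m\le r_{e(a)}-4$, so $\rho_a=0$.

Define $\rho^i_a=\mathbf 1[e(a)<i]$. Since $W$ is affine in $\rho$,

$$\nabla_sW(s,\rho)=(1-\vartheta)\nabla_sW(s,\rho^j)+\vartheta\,\nabla_sW(s,\rho^{j+1}).\tag{9}$$

If $j=N$, then $\vartheta=0$ by (7). So it suffices to consider $i\in\{j,j+1\}$ with $i\le N$.

In $W(\cdot,\rho^i)$, the terms with $e(p)<i$ vanish identically. By (8), the terms with $p\ge i$ vanish near $s$. The remaining terms have $p<i\le e(p)$, so they belong to the proper ancestors of $i$. Let $0=a_0,a_1,\dots,a_l=i$ be the path from the root. Near $s$,

$$W(s,\rho^i)=-\sum_{k=1}^l\psi(s_{a_{k-1}}-2)\big(A_k+\kappa_{a_k}\varphi(s_{a_k})\big),\qquad A_k\in\{0,A\}.$$

Every partial derivative of this expression is nonpositive. It is zero unless the coordinate is on the path and is less than $4$. Let $k$ be the first index with $s_{a_k}<3$. It exists by (8), and $k\ge1$. Then $\psi(s_{a_{k-1}}-2)=1$ and $\varphi'(s_{a_k})=1$, so the partial derivative in $s_{a_k}$ is at most $-1/3$.

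Let $J$ be the set of non-root nodes on these one or two paths, so that $|J|\le2K$. Put $x'=w_J$. Then $s_a(x')\ge4$ for all $a\in J$. Together with (9), this gives

$$\sum_{a\ge1}\frac{\partial W}{\partial s_a}(s,\rho)\,\big(s_a(x)-s_a(x')\big)\ge\tfrac13.$$

The remaining part of $\nabla_xf$ is

$$\sum_a\omega_a\nabla_x(m-r_{e(a)})+q\nabla_xm+\delta\nabla_xU.$$

Its norm is at most $2M\omega+M\delta\le3M\delta=1/12$. Since $\|x-x'\|\le2$, we conclude that $\langle\nabla_xf,x-x'\rangle\ge\frac13-\frac16\ge\delta$. ∎

Call $(x,y)$ *$k$-limited* if $|s_b|<1$ and $|t_b|<1$ for all $b>k$. Let $f^{[k]}_\kappa$ be the function $f_{\kappa,0}$ built from $(v_1,\dots,v_k,0,\dots,0)$.

**Lemma A.4.** *Let $0\le k<N$. At every $k$-limited point, $f_{\kappa,0}$ and $f_\kappa^{[k+1]}$ have the same value and gradient. If $\kappa_{k+1}=0$, the same holds with $f_\kappa^{[k]}$.*

*Proof.* Being $k$-limited is an open condition, so it suffices to compare values. Use tildes for the quantities of the truncated function. For $b>k$, both $\alpha_b$ and $\psi(s_b-2)$ vanish in both functions. Hence the $\alpha_b$, the $r_j$ and the set of armed nodes are the same. Moreover,

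$$z_a=\tilde z_a\ \text{ if }e(a)\le k,\qquad z_a,\tilde z_a>r_{k+1}-1\ \text{ if }e(a)>k.$$

By (4), which holds for both functions,

$$\rho_a=\tilde\rho_a=0\qquad\text{for every armed }a\text{ with }e(a)>k.\tag{10}$$

We claim that $U=\tilde U$ and that $\rho_a=\tilde\rho_a$ for all armed $a$.

Suppose first that $z_a\le r_{k+1}-2$ for some $a$ with $e(a)\le k$. Then every coordinate where $z$ and $\tilde z$ differ exceeds the minimum by more than $1$ in both vectors. So $m=\tilde m$, and the claim follows.

Otherwise $m,\tilde m>r_{k+1}-\frac52$. The terms of $U$ and $\tilde U$ with $b\le k$ vanish, because the argument of $\chi$ exceeds $1$. The terms with $b>k$ vanish because $\alpha_b=0$. For armed $a$ with $e(a)\le k$, (4) gives $r_{e(a)}\le r_{k+1}-7$, so $\rho_a=\tilde\rho_a=1$. With (10), this proves the claim.

It remains to see which factors $\varphi(s_a)$ have a nonzero coefficient in $W$. A nonzero term requires $p\le k$, and then $p'\le k+1$. If $p''>k+1$, then $e(p'')>e(p')>k$, so $\rho_{p'}-\rho_{p''}=0$ by (10). Thus only factors with $a\le k+1$ occur, and only those with $a\le k$ if $\kappa_{k+1}=0$. Truncation leaves these unchanged. ∎

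### A.3 Proof of Theorem 4.1

The ratio $\delta/Z$ is an absolute constant times $K^{-10}$. Choose $K=\lfloor c_1\epsilon^{-1/10}\rfloor$ with $c_1$ small enough that $\delta/Z>\epsilon$. For suitable $c$ and $\epsilon_0$, we have $K\ge2$ and $\mathsf N(\epsilon)\le2^K<N$.

Draw $v_1,\dots,v_N$ independently and uniformly from the unit sphere. Let $F=f_{\mathbf 1,0}/Z$. We may allow the clients to synchronize after every query, so the method has $T<N$ steps of $n$ queries each.

Consider the *ideal run*, in which step $k$ is answered using $f_{\mathbf 1}^{[k]}/Z$. Extend the method arbitrarily to any transcripts on which it is undefined. In this run, the queries of step $k$ are independent of $v_k,\dots,v_N$, and the output is independent of $v_N$. Let $\mathcal E$ be the event that:

- condition (5) holds;
- for each $k$, all ideal queries of step $k$ are $(k-1)$-limited;
- the ideal output has $|t_N|<1$.

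For a uniform unit vector $v$ independent of a vector $w$ with $\|w\|\le1$, the spherical cap bound gives

$$\Pr\big(|\langle v,w\rangle|\ge1/R_y\big)\le2e^{-d/(2R_y^2)}.$$

Since $R_y\ge\max\{R_x,4\Lambda\}$, the complement of $\mathcal E$ is covered by at most $\binom N2+2N(nT+1)\le3nN^2$ such events. As $R_y^2=O(K^3)$, the assumed dimension gives $\Pr(\mathcal E)\ge7/8$.

On $\mathcal E$, Lemma A.4 and induction on $k$ show that the real run equals the ideal run. By Lemma A.3, its output has $\mathrm{Gap}_F\ge\delta/Z>\epsilon$. By averaging, there is a fixed choice of vectors satisfying (5) for which the method fails with probability at least $7/8$. Lemma A.2 shows that this instance has the required properties. ∎

### A.4 Proof of Theorem 4.2

Use the same $K$ and the same random vectors. Give client $i$ the function $f_i=f_{\kappa^i,0}/Z$, where $\kappa^i_a=\mathbf 1[a\equiv i\bmod2]$. Then $F=f_{\bar\kappa,0}/Z$, and the average weights satisfy $\bar\kappa_a\ge\lfloor n/2\rfloor/n\ge1/3$.

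In round $k$ of the ideal run, answer client $i$ using $f^{[k_i]}_{\kappa^i}/Z$, where $k_i\in\{k-1,k\}$ has the parity of $i$. Earlier rounds involve only $v_1,\dots,v_{k-1}$. So the queries of client $i$ in round $k$ are independent of every $v_b$ with $b>k_i$. The output is independent of $v_N$, because $S<N$.

Apply the same union bound, now over at most $3n\tau N^2$ events. With probability at least $7/8$, condition (5) holds, all these queries are $k_i$-limited, and the output has $|t_N|<1$. Since $\kappa^i_{k_i+1}=0$, the second part of Lemma A.4 shows that the real and ideal runs coincide. Lemmas A.2 and A.3 and averaging finish the proof. ∎

### A.5 Proof of Theorem 5.2

Let $q=\min\{\sigma^2,1/(8nT)\}$. Take $\xi\sim\mathrm{Bernoulli}(q)$ and $\ell(\cdot,\cdot;\xi)=f_{\mathbf 1,\xi}/Z$. Then $F=f_{\mathbf 1,q}/Z$.

Assume (5). The gradient variance is $q(1-q)\|\nabla m\|^2/Z^2\le\sigma^2$. By Lemma A.2, $F(x,\cdot)$ is a function of $m(x,\cdot)$ with derivative in $[q/Z,1]$. It is therefore pseudoconcave, and its unique maximizer $y^*$ is that of $m(x,\cdot)$. Strong concavity gives

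$$\langle\nabla_yF(x,y),y^*-y\rangle\ge\frac qZ\Big(m(x,y^*)-m(x,y)+\tfrac12\|y-y^*\|^2\Big).$$

Now (3) follows, because $m(x,y^*)-m(x,y)\ge\Phi(x)-F(x,y)$ and $1/Z>\epsilon$.

With probability at least $7/8$, all $nT$ samples equal zero. If $\mathcal E$ also holds, the run equals the ideal run of Section A.3, so its output has $|t_N|<1$. Lemma A.3 gives $\mathrm{Gap}_F>\epsilon$. Both events hold with probability at least $3/4$, and averaging fixes the instance. ∎

## B Proof of the Upper Bounds

### B.1 Overview of proofs

Both proofs use the following case of Sion's theorem [21]. If $X$ and $Y'$ are compact convex sets, and $g$ is continuous, convex in $x$ and quasiconcave in $y$, then

$$\min_{x\in X}\max_{y\in Y'}g(x,y)=\max_{y\in Y'}\min_{x\in X}g(x,y).$$

For Theorem 6.1 we apply it on a segment, and show that the stack of values increases lexicographically. For Theorem 5.1 we maximize $D_u$ globally, so that backtracking is unnecessary.

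Normalize $F(0,0)=0$. Then $|F|$, $|D_u|$ and $|\Phi_{1/2}(u)|$ are at most $2$ for $u\in X$. The function $g_u(\cdot,y)$ is $1$-strongly convex and $5$-Lipschitz on $X$.

### B.2 Proof of technical lemmas

**Lemma B.1.** *Let $\eta\le\epsilon/16$. There is an absolute constant $c_2>0$ such that every step of Algorithm 1 can be performed with $O(\eta^{-3})$ gradients of $F$, each with error at most $c_2\eta$. With exact values and gradients, step 2 costs $O(\log(1/\eta))$ queries and step 1 costs $O(\epsilon^{-2}\log(1/\eta))$ queries.*

*Proof.* The point $p_u(y)$ is the fixed point of the $\frac12$-contraction

$$x\mapsto\Pi_X\big(u-\tfrac12\nabla_xF(x,y)\big).$$

Iterating with inexact gradients finds it to accuracy $O(c_2\eta)$ in $O(\log(1/\eta))$ steps. The fixed point equation also shows that $p_u$ is $1$-Lipschitz. By Danskin's theorem, $\nabla D_u(y)=\nabla_yF(p_u(y),y)$. So $D_u$ is $1$-Lipschitz and its gradient is $2$-Lipschitz.

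A value of $F$ can be computed to accuracy $O(c_2\eta)$ by a Riemann sum of $O(1/\eta)$ gradients along the segment from the origin. Hence $D_u$ and $\nabla D_u$ are available to accuracy $\eta/4$ when $c_2$ is small. This implements step 2. A grid of mesh $\eta/2$ on the segment implements step 4.

For step 1, compute an estimate $G$ of $\nabla D_u(y)$ and a maximizer $y'$ of $\langle G,\cdot\rangle$ over $Y$. If $\langle G,y'-y\rangle\le\epsilon/4$, stop. The required condition then holds, since $\epsilon/4+2\eta\le\epsilon/2$. Otherwise $\langle\nabla D_u(y),y'-y\rangle\ge\epsilon/8$, and we replace $y$ by $y+\frac\epsilon{64}(y'-y)$. This raises $D_u$ by at least

$$\frac{\epsilon^2}{512}-4\Big(\frac\epsilon{64}\Big)^2=\frac{\epsilon^2}{1024},$$

so there are $O(\epsilon^{-2})$ repetitions. ∎

**Lemma B.2.** *If $\eta\le\epsilon/16$, a pair returned in step 2 is $\epsilon$-stationary.*

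*Proof.* Let $u$ be the current snapshot and $p=p_u(y)$. For every $x'\in X$, optimality of $p$ gives

$$\langle\nabla_xF(p,y),p-x'\rangle\le4\|p-u\|\le\epsilon/2+4\eta.$$

By step 1, the dual part of the gap at $(p,y)$ is at most $\epsilon/2$. The gap is $3$-Lipschitz in $x$, so $\mathrm{Gap}_F(x,y)\le\epsilon/2+7\eta\le\epsilon$. ∎

**Lemma B.3.** *After a pop to level $k$, the next value computed in step 2 satisfies $V\ge V_k+2\eta$.*

*Proof.* Write $u=u_k$, $p=p_u(y_k)$ and $D=D_u(y_k)$. The push that created level $k+1$ ensured that $\|u_{k+1}-p\|\le\eta$ and $\|u_{k+1}-u\|^2>\epsilon^2/64=4\theta$.

Let $y$ be the dual point that triggered the pop. Then $D_{u_{k+1}}(y)>D-\theta-2\eta$. Since $F(u_{k+1},y)\ge D_{u_{k+1}}(y)$, we obtain

$$g_u(u_{k+1},y)>D+3\theta-2\eta.$$

Now take any $x\in X$. If $\|x-p\|\le\theta/5$, the Lipschitz bound gives

$$g_u(x,y)>D+2\theta-7\eta\ge D+5\eta.$$

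If $\|x-p\|>\theta/5$, strong convexity gives

$$g_u(x,y_k)\ge D+\theta^2/50=D+5\eta.$$

Thus $\min_x\max_{w\in[y_k,y]}g_u(x,w)\ge D+5\eta$. By Sion's theorem, $D_u$ reaches $D+5\eta$ on this segment. The line search loses at most $\eta$, the ascent loses nothing, and the evaluation loses at most $\eta$. Hence $V\ge D+3\eta\ge V_k+2\eta$. ∎

### B.3 Proof of Theorem 6.1

Assume first that every gradient has error at most $c_2\eta$. After a push at level $k$, record the list

$$\big(\lfloor V_1/\eta\rfloor,\dots,\lfloor V_k/\eta\rfloor\big).$$

The values $V_i$ lie in $[-3,3]$ and decrease by at least $\theta$ along the list. So its length is at most $1+6/\theta$.

Order the lists lexicographically, with a proper prefix preceding its extensions, and consider two consecutive pushes. If no pop occurs between them, the second list extends the first. Otherwise let $k$ be the level reached by the last pop. The first $k-1$ entries are unchanged, and the $k$th strictly increases by Lemma B.3. In both cases the list strictly increases. The number of pushes is therefore at most

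$$(6/\eta+3)^{1+6/\theta}=\exp\big(O(\epsilon^{-2}\log(1/\epsilon))\big).$$

There are no more pops than pushes. By Lemmas B.1 and B.2, the method returns an $\epsilon$-stationary point within $S=\exp(O(\epsilon^{-2}\log(1/\epsilon)))$ gradient evaluations.

Use one round per evaluation, and stop after $S$ rounds. In each round, average

$$\tau=1+\Big\lceil\frac{8S\sigma^2}{n(c_2\eta)^2}\Big\rceil$$

stochastic gradients from every client. The average is unbiased for $\nabla F$ and has variance at most $\sigma^2/(n\tau)$. By Chebyshev's inequality and a union bound, all errors are at most $c_2\eta$ with probability at least $7/8$. ∎

### B.4 Proof of Theorem 5.1

Set $\eta=\epsilon/64$ and $\beta=\epsilon^2/2^{15}$. Fix $u\in X$ and write $P=\Phi_{1/2}(u)$. By Sion's theorem, $P=D_u(\bar y)$ for a maximizer $\bar y$ of $D_u$.

**Global ascent.** Start at $w_0=0$. At step $i$, compute $x_i$ with $g_u(x_i,w_i)\le D_u(w_i)+2\beta$. Stop if $\nabla_yF(x_i,w_i)=0$. Otherwise let $e_i$ be this gradient normalized to unit length, and set $w_{i+1}=\Pi_Y(w_i+\beta e_i)$.

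Suppose $g_u(x_i,w_i)<P-2\beta$. Since $g_u(x_i,\bar y)\ge P$, Assumption 4 shows that the gradient is nonzero. The point $(1-\beta)\bar y-\beta e_i$ lies in $Y$ and is within $2\beta$ of $\bar y$. So $F(x_i,\cdot)$ is larger there than at $w_i$, and Assumption 4 gives

$$\langle e_i,(1-\beta)\bar y-w_i\rangle>\beta.$$

Hence $\|w_i-(1-\beta)\bar y\|^2$ decreases by more than $\beta^2$ at this step. It starts at a value of at most $1$. So some $i\le\beta^{-2}$ has $g_u(x_i,w_i)\ge P-2\beta$. The iterate with the largest value of $g_u(x_i,w_i)$ therefore satisfies $D_u(w_i)\ge P-4\beta$. This costs $O(\epsilon^{-4}\log(1/\epsilon))$ queries.

**Outer loop.** From that iterate, perform steps 1 and 2 of Algorithm 1 at the snapshot $u$, obtaining $(x,y)$. Let $\hat u$ be the minimizer defining $\Phi_{1/2}(u)$. Strong convexity gives

$$P\ge g_u(\hat u,y)\ge D_u(y)+\tfrac12\|\hat u-p_u(y)\|^2.$$

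Hence $\|x-\hat u\|\le\sqrt{8\beta}+\eta=\epsilon/32$.

If $\|x-u\|\le\epsilon/8$, we stop. The pair $(x,y)$ is $\epsilon$-stationary by Lemma B.2, and $\|\nabla\Phi_{1/2}(u)\|=2\|u-\hat u\|\le\epsilon$.

Otherwise $\|\hat u-u\|>3\epsilon/32$, and

$$\Phi_{1/2}(x)\le\Phi(\hat u)+\|\hat u-x\|^2\le\Phi_{1/2}(u)-\epsilon^2/128.$$

We replace $u$ by $x$ and repeat. Since $|\Phi_{1/2}|\le2$, there are $O(\epsilon^{-2})$ repetitions, for a total of $O(\epsilon^{-6}\log(1/\epsilon))$ queries. ∎
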